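\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}
\title{\bf Learning noisy mixtures of linear regressions\\ up to the breakdown point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixtures of $k$ linear regressions when the responses are noisy and an adversary also replaces an $\eps$ fraction of the samples. Take balanced proportions, separation $\Delta$ and Gaussian noise of level $\sigma$. For every fixed $\gamma>0$ we recover the regression vectors in polynomial time with $\eps=k^{-1-\gamma}$, provided that $\Delta/\sigma$ exceeds a constant. No estimator tolerates much more than $1/k$. We show that the largest tolerable fraction is $k^{-1-\Theta(\sigma^2/\Delta^2)}$, so it has order $1/k$ exactly when $\Delta\gtrsim\sigma\sqrt{\log k}$. In that case we tolerate $\eps=\Omega(1/k)$ in time $d^{\mathcal{O}(\sqrt{\log k})}k^{\mathcal{O}(\log k)}$, and a statistical query lower bound matches the exponent of the dimension $d$. Both algorithms extend to unknown, heavy-tailed noise.
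\end{abstract}

\section{Introduction}
A sample from a mixture of linear regressions (MLR) is a pair $(x,y)$ generated by
\begin{equation}\label{model}
z\sim\operatorname{multinomial}(p),\qquad x\sim\N(0,\mathbf{I}_d),\qquad y=\ip{w_z}{x}+\eta_z ,
\end{equation}
where $z,x,\eta_1,\dots,\eta_k$ are independent. The laws of the noises $\eta_j$ are unknown and may differ. An adversary inspects $N$ independent samples and replaces at most $\eps N$ of them, in both $x$ and $y$, by arbitrary points. From the resulting \emph{$\eps$-corrupted sample} we want to recover the weights $w_1,\dots,w_k$, up to their order.\\
\textbf{Assumptions.} The numbers $k$, $\eps$, $\lambda\in(0,1]$ and $\beta>0$ are given, and the following hold.\\
(A1) $p_j\ge p_{\min}$ for all $j\in[k]$.\\
(A2) $|w_j|\le1$ for all $j$, and $|w_j-w_l|\ge\Delta$ for $j\neq l$.\\
(A3) $p_j\,\E\cos(t\eta_j)\ge\beta$ for all $j$ and all $0\le t\le1/\lambda$.

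Assumption (A3) only fixes the scale of the noise. If $\E\eta_j^2\le\sigma^2\le1$, in particular for $\sigma$-subgaussian noise, it holds with $\lambda=\sigma$ and $\beta=p_{\min}/2$. For Cauchy noise of scale $\sigma$ it holds with $\lambda=\sigma$ and $\beta=p_{\min}/e$. By \emph{Gaussian noise of level $\sigma$} we mean $\eta_j\sim\N(0,\sigma_j^2)$ with $\sigma_j\le\sigma\le1$. Then (A3) holds for every $\lambda$, with
\begin{equation}\label{gauss}
\beta=p_{\min}\,e^{-\sigma^2/(2\lambda^2)} .
\end{equation}

For uncorrupted samples, the running time as a function of $k$ went from exponential \cite{LiLiang} to subexponential \cite{CLS} and then to quasi-polynomial \cite{DK20}. The parameter recovery in \cite{DK20} needs $\Delta\ge\sigma\,{\rm poly}(k)$. Huang and Chen \cite{HC} asked how efficiency, robustness and separation can be traded against each other. To allow more noise, they proposed to keep the samples whose response lies in a high, thin window and to cluster these by the method of Hopkins and Li \cite{HL}. Later, Diakonikolas and Kane \cite{DK25} obtained polynomial-time density estimation at a constant noise level. Cao, Qi and Wang \cite{CQW} extended this to every noise level, and they recover the weights in polynomial time when there is no noise.

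Much less is known when there are outliers as well as noise. List-decodable regression \cite{KKK,RY} applies, but its running time is $d^{{\rm poly}(1/p_{\min})}$ and its error bound is $\sigma\,{\rm poly}(1/p_{\min})$. That route has a statistical query lower bound of $d^{\Omega(1/\sqrt{p_{\min}})}$ \cite{DKPPS}. Robust algorithms for general Gaussian mixtures \cite{Bakshi} are polynomial only for fixed $k$, and the algorithm of \cite{KSKO} needs batches of samples from one component. The window of \cite{HC} holds much less than a $p_{\min}$ fraction of the data, so the adversary can overwrite it. We know of no earlier algorithm for noisy MLR that tolerates a fraction close to $p_{\min}$ even in quasi-polynomial time.

In this paper we determine how many outliers can be tolerated and what it costs. For simplicity let $p_{\min}\asymp1/k$, let the noise be Gaussian of level $\sigma$, and ignore factors polylogarithmic in $1/\sigma$.
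\begin{itemize}
\item For every fixed $\gamma>0$, time ${\rm poly}(d,k)$ suffices for $\eps=k^{-1-\gamma}$ and $\Delta\ge C_\gamma\sigma$. The error is nearly optimal (Theorem \ref{t1}).
\item For $C\sigma\le\Delta\le1/14$, the largest fraction that any estimator can tolerate is $k^{-1-\Theta(\sigma^2/\Delta^2)}$, up to constant factors (Theorems \ref{t2} and \ref{t3}). So the threshold $\sqrt{\log k}$, known for spherical Gaussians \cite{RV}, appears in MLR as the value of $\Delta/\sigma$ needed for full robustness.
\item Let $\Delta\ge C\sigma\sqrt{\log k}$ and $\eps=\kappa/k$ with $1/\log k\le\kappa\le c$. Then time $d^{\mathcal{O}(\sqrt{\kappa\log k})}k^{\mathcal{O}(\log k)}$ suffices (Theorem \ref{t2}), and statistical query algorithms need $d^{\Omega(\sqrt{\kappa\log k})}$ (Theorem \ref{t4}). For such algorithms the first result is therefore false at $\gamma=0$.
\end{itemize}

The key idea is to replace the window of \cite{HC} by the weight $e^{\ii ty}$. This weight also turns MLR into a mixture of Gaussians, now with imaginary means. Since it has modulus one, an outlier counts no more than any other sample. We need moments of degree $\Theta(\log k)$, and our bound on the effect of the outliers on a general polynomial of this degree is far larger than the signal. But the polynomials that detect a component are close to plane waves, so they are nearly bounded, and the outliers hardly affect them. We therefore reduce the dimension with moments of much lower degree, and at the full degree we rely only on nearly bounded polynomials.

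Several tools are borrowed. Fourier weights for MLR appear in \cite{CLS}. Shrinking and pruning a list of centers is used in \cite{DK20,CQW}, and \cite{CQW} also decodes a weight from its overlap with a moment tensor. The recursive compression of tensors is due to Liu and Li \cite{LiuLi} and was developed in \cite{DK25}. Reweighting the samples follows \cite{DKKLMS}, random contraction is a variant of the rounding in \cite{BKS}, and Gaussian cloning is used in \cite{BBH}. The role of $\sqrt{\log(1/\eps)}$ moments was found for robust Gaussian mean estimation in \cite{DKS17}. Theorem \ref{t4} uses the hidden-direction method of \cite{DKS17,DKoS}.

\section{Main results}
Throughout, $L=\lceil\ln(1/\eps)\rceil$, and $c,C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_s$ for the $L^s$ norm under the standard Gaussian measure, and $\He_n$ for the monic Hermite polynomials. We count real arithmetic operations. Eigenvectors and solutions of convex programs are treated as exact, since all estimates leave room for small errors. We use hypercontractivity \cite{OD}: a polynomial $P$ of degree $n$, real or complex, satisfies $\|P\|_s\le(s-1)^{n/2}\|P\|_2$ for $s\ge2$. We also use, for unit $u$,
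\begin{equation}\label{hermite}
\E\big[e^{\ii\ip{\xi}{x}}\He_n(\ip ux)\big]=e^{-|\xi|^2/2}(\ii\ip{\xi}{u})^n .
\end{equation}

For a frequency $t\in[0,1/\lambda]$ and a center $v\in\R^d$, put
\[
f_{t,v}=e^{\ii t(y-\ip vx)},\qquad a_j=a_j(t)=p_j\E\cos(t\eta_j)\in[\beta,p_j].
\]
Attach to every sample an independent standard Gaussian vector $G$, and let $X=(x,G)$. By (\ref{model}),
\begin{equation}\label{basic}
\E[f_{t,v}\,h(X)]=\sum_{j=1}^k p_j\,\E e^{\ii t\eta_j}\;\E\big[e^{\ii t\ip{w_j-v}{x}}h(X)\big].
\end{equation}
If the last expectations are real, the real part of (\ref{basic}) is their combination with the positive coefficients $a_j$.

\medskip\noindent\textbf{Three common tools.}
We first estimate (\ref{basic}) from corrupted data. Our algorithms choose spaces of polynomials after seeing the data, so the estimate must be uniform. Consider a family of linear spaces of complex polynomials in $X$. We say that it has \emph{complexity $R$} if $X$ has at most $R$ coordinates and each space has an orthonormal basis $\Psi(\theta,X)$ with at most $R$ elements. Here $\theta\in\R^R$, and $\Psi$ is one of at most $R$ fixed polynomial maps of degree at most $R$.

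For $\omega\in[0,1]^N$ write $\Q h=\frac1N\sum_\ell\omega_\ell h(X_\ell,y_\ell)$, a sum over the corrupted sample. Given a space $\cP$, we choose $\omega$ by solving the semidefinite constraints
\begin{equation}\label{sdp}
\Q1\ge1-2\eps,\qquad \Q|P|^2\le(1+\eps)\|P\|_2^2\quad\text{for all }P\in\cP .
\end{equation}
By Cauchy--Schwarz, they imply
\begin{equation}\label{bessel}
|\Q[hP]|\le\sqrt2\,\|P\|_2\qquad\text{for all }P\in\cP\text{ and all functions }|h|\le1 .
\end{equation}

\begin{lemma}\label{l1}
Fix a family of complexity $R\ge2+\ln(1/\lambda)$ and a set $\mathcal T\subset[0,1/\lambda]$ of at most $R$ frequencies. If $N\ge(R/\eps)^C$, then with probability $0.99$ the following holds for every action of the adversary and every space $\cP$ of the family. The system (\ref{sdp}) is feasible. For every solution, every $P\in\cP$ and every $f=f_{t,v}$ with $t\in\mathcal T$ and $|v|\le3$, the error $|\Q[fP]-\E[fP]|$ is at most
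\begin{itemize}
\item[(a)] $20\eps+4\E(g-1)_++2(\Q g-\E g)$, if $g=|P_1|^2$ with $P_1\in\cP$ and $|P|\le\max(1,g)$ pointwise;
\item[(b)] $26\eps H$, if $H\ge\|P\|_2$ and $\E(|P|^2/H^2-1)_+\le\eps$;
\item[(c)] $26\eps^{1-1/s}\|P\|_s$, for every $s\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\widehat\E$ be the average over the sample before corruption, and add $0$ to $\mathcal T$. Consider the sets defined by at most two inequalities of the forms $\re P>a$, $|P|^2>a$ and $|\Psi|^2\le a$. These are polynomial inequalities of degree $\mathcal O(R)$ in $\mathcal O(R)$ real parameters. By the bound of Goldberg and Jerrum \cite{GJ}, the sets have VC dimension ${\rm poly}(R)$. So we may assume that all their empirical probabilities are correct up to $\eps^2/(2R)$.

The set $S=\{|\Psi|^2\le2R/\eps\}$ has probability at least $1-\eps/2$, so $\widehat\E1_S\ge1-\eps$. If $\|P\|_2=1$, then $|P|^2\le2R/\eps$ on $S$, and
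\[
\widehat\E\big[|P|^21_S\big]=\int_0^{2R/\eps}\widehat\E1_{S\cap\{|P|^2>a\}}\,da\le1+\eps .
\]
Hence the indicator of the uncorrupted samples in $S$ solves (\ref{sdp}).

Let $\clip$ be truncation to $[-1,1]$, and let $F$ be any function $\re P$ or $|P|^2$. We claim that, with high probability, $|(\widehat\E-\E)[f\clip F]|\le\eps$ for all $F$ and $f$. For one fixed $f$, write $\clip F$ and the real and imaginary parts of $f$ as integrals of indicators of their level sets, and apply the VC inequality. Next, $|f_{t,v}-f_{t,v'}|\le|v-v'||x|/\lambda$, and $\widehat\E|x|\le2\sqrt d$ with high probability. A union bound over $\mathcal T$ and a net of $(Cd/(\eps\lambda))^d$ centers proves the claim.

Any solution of (\ref{sdp}) has $|\Q h-\widehat\E h|\le4\eps$ for $|h|\le1$. Therefore
\begin{equation}\label{clip}
|\Q[f\clip F]-\E[f\clip F]|\le5\eps .
\end{equation}
In (a), let $F$ be the real or imaginary part of $P$. Then $|F-\clip F|\le(g-1)_+=g-\clip g$. By (\ref{clip}) with $t=0$,
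\[
\Q(g-1)_+\le\E(g-1)_++\Q g-\E g+5\eps .
\]
So the error for $F$ is at most $10\eps+2\E(g-1)_++\Q g-\E g$, which gives (a). For (b), apply (a) to $P/H$ with $g=|P/H|^2$. For (c), apply (b) with $H=\eps^{-1/s}\|P\|_s$, using $(a-1)_+\le a^{s/2}$.
\end{proof}

From now on we work on the event of Lemma \ref{l1}. The family and the frequencies are specified with each algorithm. The next lemma extracts a direction from a tensor. It needs only a very small overlap, so the rest of the tensor may be dominated by outliers.

\begin{lemma}\label{l2}
Let $A$ be a real tensor of order $n$ with $|A|\le1$, and let $u$ be a unit vector with $|\ip{A}{u^{\otimes n}}|\ge e^{-\ell}$, where $\ell>0$. Let $Y_l$ be the vector obtained by contracting all slots of $A$ except the $l$-th with independent standard Gaussian vectors. For some $l$, with probability at least $100^{-n}$, we have $Y_l\ne0$ and
\[
\sin^2\angle(Y_l,u)\le15\ell/n .
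\]
\end{lemma}

\begin{proof}
First draw the vectors from $\N(0,\mathbf I+uu^T/2)$ instead. Write $A=\sum_{S\subset[n]}A_S$, where $A_S$ lies in $u^\perp$ in the slots of $S$ and along $u$ in the other slots. Put $\pi_S=(2/3)^{|S|}|A_S|^2$, and let $Y_l^\perp$ be the part of $Y_l$ orthogonal to $u$. Then
\[
\E|Y_l^\perp|^2=(3/2)^n\sum_{S\ni l}\pi_S,\qquad \E|Y_l|^2\ge(3/2)^{n-1}\sum_S\pi_S .
\]
Under the probability proportional to $\pi$, the mean of $(3/2)^{|S|}$ is at most $1/\pi_\emptyset\le e^{2\ell}$. By Jensen's inequality the mean of $|S|$ is at most $5\ell$. So for some $l$ we have $\E|Y_l^\perp|^2\le\mu$, where $\mu=(7.5\ell/n)\E|Y_l|^2$.

The variable $F=(15\ell/n)|Y_l|^2-|Y_l^\perp|^2$ has $\E F\ge\mu$. Hypercontractivity for each coordinate of $Y_l$ gives $(\E F^2)^{1/2}\le3^{n-1}\cdot3\mu$. Hence $\Pr(F>0)\ge9^{-n}$. The density of $\N(0,3/2)$ with respect to $\N(0,1)$ has second moment $2/\sqrt3$. By Cauchy--Schwarz, the event $F>0$ has probability at least $81^{-n}(\sqrt3/2)^n\ge100^{-n}$ for standard Gaussian vectors.
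\end{proof}

Whenever we use Lemma \ref{l2}, we try every slot $100^n\ln(100J)$ times, where $J$ bounds the number of directions sought in the whole run. With probability $0.99$ all of them are then found.

Both algorithms have the same outer loop. It uses a number $K\ge1$ and two procedures, whose inputs are a center $|v|\le1$ and a radius $r\in\{r_*,2r_*,4r_*,\dots\}$.
\begin{itemize}
\item $\textsc{Search}(v,r)$ returns a list that has a point within $r$ of every $w_j$ with $|w_j-v|\le6Kr$.
\item $\textsc{Test}(v,r)$ accepts if $\min_j|w_j-v|\le r$, and rejects if $\min_j|w_j-v|>Kr$.
\end{itemize}

\begin{lemma}\label{l3}
If $\Delta>4Kr_*$, we can find $v_1,\dots,v_k$ in the unit ball with $|v_j-w_j|\le Kr_*$. This takes $\mathcal O(k\log(2+1/r_*))$ calls to \textsc{Search} and one call to \textsc{Test} for each returned point.
\end{lemma}

\begin{proof}
Start with the single center $0$ and the smallest allowed radius $r\ge1$. Suppose that every $w_j$ is within $6Kr$ of a center. Run \textsc{Search} from every center, project the returned points onto the unit ball, and keep those that \textsc{Test} accepts. The new centers are a maximal subset with pairwise distances greater than $2Kr$.

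Each new center is within $Kr$ of a weight, and different centers have different weights. So there are at most $k$ centers. Every $w_j$ is within $r+2Kr\le6K(r/2)$ of one of them, and we repeat with $r/2$. After the round with $r=r_*$, every $w_j$ is within $3Kr_*$ of a center, which is within $Kr_*$ of some $w_l$. The separation forces $l=j$.
\end{proof}

\noindent\textbf{Polynomial time.}
Fix $\gamma\in(0,1)$. Assume that $\eps^{1-\gamma}\le\beta$ and that $\eps$ is small enough in terms of $\gamma$. Put
\[
s=\lceil30/\gamma\rceil,\quad\delta=\eps^{1/s},\quad n_0=\Big\lfloor\frac{\ln(1/\delta)}{\ln s}\Big\rfloor,\quad K=\sqrt{8s\ln s},\quad\vartheta=\frac{26\eps}{\delta^2\beta}.
\]
Then $s^{n_0}\le1/\delta$, $2L/K^2\le n_0\le L$, $\eps/\beta\le\delta^{30}$ and $\vartheta\le\delta^{27}$. Constants that depend on $\gamma$, and fixed powers of $L$, are smaller than $1/\delta$.

Let $g_1,g_2,\dots\in\R^d$ be the blocks of $G$. For a given $n$, define $x_l=x/\sqrt n+g_l-\frac1n\sum_{l'\le n}g_{l'}$ for $l\le n$. For an uncorrupted sample these are independent standard Gaussian vectors with sum $\sqrt n\,x$. Put
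\[
\phi(x)=(1,-\ii x)\in\mathbb C^{d+1},\qquad\Phi_n=\phi(x_1)\otimes\dots\otimes\phi(x_n).
\]
The coordinates of $\Phi_n$ are orthonormal polynomials of degree at most $n$. Given a center $v$ and a length $\varrho$, let
\[
\zeta_j=(w_j-v)/\varrho,\qquad b_j=e^{-|\zeta_j|^2/2}(1,\zeta_j).
\]
By (\ref{hermite}) and (\ref{basic}),
\begin{equation}\label{moment}
\re\E\big[f_{\sqrt n/\varrho,\,v}\,\Phi_n\big]=\sum_ja_j\,b_j^{\otimes n}.
\end{equation}
We have $|b_j|^2=e^{-a}(1+a)$ with $a=|\zeta_j|^2$. This lies in $[e^{-a^2/2},1]$, and it is at most $e^{-a/2}$ for $a\ge3$. Consequently
\begin{equation}\label{nearfar}
|b_j|^{2n_0}\ge\delta\ \text{ if }|\zeta_j|\le1,\qquad\qquad|b_j|^{2n_0}\le\eps\ \text{ if }|\zeta_j|\ge K .
\end{equation}

We compress these tensors only up to order $n_0$. Let $U_0=1$. For $l=1,\dots,n_0$, put $W_l=U_{l-1}\otimes\mathbf I_{d+1}$ and let $\widehat M_l$ be the symmetric part of the matrix
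\[
\re\Q\big[f_{\sqrt{2l}/\varrho,\,v}\,(W_l\otimes W_l)^T\Phi_{2l}\big].
\]
Here $\Q$ solves (\ref{sdp}) for the span of the coordinates of $(W_l\otimes W_l)^T\Phi_{2l}$. Let the columns of $E_l$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\widehat M_l$, or for all eigenvalues if there are fewer. Set $U_l=W_lE_l$ and $U=U_{n_0}$. All these matrices have orthonormal columns. We store only the $E_l$; they allow us to apply $U_l^T$ to a product of $l$ vectors in polynomial time.

\begin{lemma}\label{l4}
Let $\varrho\ge\lambda\sqrt{2n_0}$, $c_{j,l}=W_l^Tb_j^{\otimes l}$ and $M_l=\sum_ja_jc_{j,l}c_{j,l}^T$. Then $\|\widehat M_l-M_l\|_{\rm op}\le\vartheta\beta$. Moreover, every $b_j^{\otimes n_0}$ is within $\delta^{12}$ of the range of $U$, and hence of the range of $W_{n_0}$.
\end{lemma}

\begin{proof}
For a unit vector $e$, the polynomial $P=\ip{W_le\otimes W_le}{\Phi_{2l}}$ has $\|P\|_2=1$ and degree at most $2n_0$. So $\|P\|_s\le s^{n_0}\le1/\delta$. The first claim follows from (\ref{moment}) and Lemma \ref{l1}(c).

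Since $M_l$ has rank at most $k$, the discarded eigenvalues of $\widehat M_l$ are at most $\vartheta\beta$. For unit $e$ orthogonal to the columns of $E_l$ we get $\beta\ip{e}{c_{j,l}}^2\le e^TM_le\le2\vartheta\beta$. As $|b_j|\le1$, it follows that
\[
\dist(b_j^{\otimes l},\operatorname{range}U_l)\le\dist(b_j^{\otimes(l-1)},\operatorname{range}U_{l-1})+\sqrt{2\vartheta}.
\]
Finally, $n_0\sqrt{2\vartheta}\le\delta^{12}$.
\end{proof}

The order $n_0$ is too small for Lemma \ref{l2}. We therefore multiply a constant number of blocks, with no further compression.

\begin{lemma}\label{l5}
With $K$ as above and $r_*=8\lambda\sqrt L$, the procedures \textsc{Test} and \textsc{Search} can be carried out in time $(Nd/\eps)^{\mathcal O_\gamma(1)}$.
\end{lemma}

\begin{proof}
For \textsc{Test}, compress with $\varrho=r$ and accept if the largest eigenvalue of $\widehat M_{n_0}$ is at least $\beta\delta/4$. If $|\zeta_j|\le1$ for some $j$, then $a_j|c_{j,n_0}|^2\ge\beta\delta/2$ by (\ref{nearfar}) and Lemma \ref{l4}, so we accept. If all $|\zeta_j|>K$, then $\|M_{n_0}\|_{\rm op}\le\eps$, so we reject.

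For \textsc{Search}, let $n=qn_0$, where $q$ is a large even number depending only on $\gamma$. Put $t=8\sqrt L/r\le1/\lambda$ and $\varrho=\sqrt n/t$. Compress, and form
\[
A=U^{\otimes q}\re\Q\big[f_{t,v}\,(U^{\otimes q})^T\Phi_n\big],
\]
where $\Q$ solves (\ref{sdp}) for the span of the at most $k^q$ coordinates of $(U^{\otimes q})^T\Phi_n$. By (\ref{bessel}), $|A|\le2$. Suppose $|w_j-v|\le6Kr$. Then $a=|\zeta_j|^2\le(48K)^2L/n$. Since $L/n\le K^2/q$, we can fix $q$ so large that
\[
sa\le1/2,\qquad sna^2\le\ln(1/\delta),\qquad15L/n\le10^{-2}.
\]

Let $u=b_j/|b_j|$ and $\bar u=UU^Tu^{\otimes n_0}$. By (\ref{nearfar}) and Lemma \ref{l4}, $|\bar u-u^{\otimes n_0}|\le\delta^{11}$. We have $\ip{A}{u^{\otimes n}}=\re\Q[f_{t,v}P]$ with $P=\ip{\bar u^{\otimes q}}{\Phi_n}$. As $q$ is even, (\ref{moment}) gives
\[
\re\E[f_{t,v}P]=\sum_la_l\ip{b_l^{\otimes n_0}}{\bar u}^q\ge\beta|b_j|^n|\bar u|^{2q}\ge\beta\delta/2 .
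\]
We now show that $P$ is nearly bounded, in spite of its high degree. For $z\sim\N(0,1)$,
\[
\|\ip u\phi\|_s^s=\frac{\E(1+az^2)^{s/2}}{(1+a)^{s/2}}\le\frac{(1-sa)^{-1/2}}{(1+a)^{s/2}}\le e^{s^2a^2}.
\]
In one block, replacing $u^{\otimes n_0}$ by $\bar u$ changes the $L^s$ norm by at most $s^{n_0/2}\delta^{11}\le\delta^{10}$. The $q$ blocks are independent, so
\[
\|P\|_s\le\big(e^{sn_0a^2}+\delta^{10}\big)^q\le2e^{sna^2}\le2/\delta .
\]
Lemma \ref{l1}(c) now gives $\ip A{u^{\otimes n}}\ge\beta\delta/2-2\vartheta\beta\ge2e^{-L}$.

Apply Lemma \ref{l2} to $A/2$. For each resulting vector $(Y_0,Y')\in\R\times\R^d$ with $Y_0\neq0$, output $v+\varrho Y'/Y_0$. One of these vectors makes an angle with $(1,\zeta_j)$ whose sine is at most $\sqrt{15L/n}\le1/10$. Since $|\zeta_j|^2\le1/60$, it satisfies $|Y'/Y_0-\zeta_j|\le2\sqrt{15L/n}$. The corresponding output is within $8\sqrt L/t=r$ of $w_j$. Each contraction is computed from the stored matrices. Both $k^q$ and $100^n$ are $\eps^{-\mathcal O_\gamma(1)}$, because $k\le1/\beta\le1/\eps$ and $n\le qL$.
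\end{proof}

Combining the lemmas, we obtain the first theorem.

\begin{theorem}\label{t1}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Assume (A1)--(A3), $\eps\le1/C_\gamma$,
\[
\eps^{1-\gamma}\le\beta\qquad\text{and}\qquad\Delta\ge C_\gamma\lambda\sqrt{\ln(1/\eps)} .
\]
There is an algorithm with sample size and running time $(d\,\eps^{-1}\ln(e/\lambda))^{C_\gamma}$ which, from an $\eps$-corrupted sample, outputs with probability $0.9$ vectors $w_1^*,\dots,w_k^*$ with $|w_j^*-w_j|\le\lambda\eps^{1-\gamma}/\beta$.

For Gaussian noise of level $\sigma$, the displayed conditions can be replaced by $\eps^{1-\gamma}\le p_{\min}$ and $\Delta\ge C_\gamma\sigma$. The time is then $(d\,\eps^{-1}\ln(e/\sigma))^{C_\gamma}$ and the error is at most $\sigma\eps^{1-\gamma}/p_{\min}$.
\end{theorem}

\begin{proof}
Lemmas \ref{l3} and \ref{l5} give centers $v_j$ within $Kr_*$ of $w_j$. Compress once more at $v_j$, with $\varrho=Kr_*$. Then $|\zeta_j|\le1$, and the separation gives $|\zeta_l|\ge K$ for $l\ne j$. So $\widehat M_{n_0}$ is within $2\vartheta\beta$ of the rank one matrix $a_jc_{j,n_0}c_{j,n_0}^T$, whose norm is at least $\beta\delta/2$. Its top eigenvector is therefore within $\mathcal O(\vartheta/\delta)$ of $\pm c_{j,n_0}/|c_{j,n_0}|$.

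Viewed as a matrix, $c_{j,n_0}=(U_{n_0-1}^Tb_j^{\otimes(n_0-1)})\otimes b_j$ has rank one. Reshape the eigenvector in the same way. Its top right singular vector is within $\mathcal O(\vartheta/\delta)$ of $\pm b_j/|b_j|$. Dividing by the first coordinate gives $\zeta_j$ up to $\mathcal O(\vartheta/\delta)$, and thus $w_j$ up to
\[
\mathcal O(Kr_*\vartheta/\delta)\le\lambda\eps\delta^{-4}/\beta\le\lambda\eps^{1-\gamma}/\beta .
\]

All spaces used are parametrized polynomially by the entries of $E_1,\dots,E_{n_0}$. They form a family of complexity $(dkL)^{\mathcal O_\gamma(1)}$. The frequencies belong to a set of size $\mathcal O(L\ln(e/\lambda))$ that is fixed in advance. So Lemma \ref{l1} applies with the stated sample size.

For Gaussian noise take $\lambda=\sigma/\sqrt{\gamma\ln(1/\eps)}$. Then (\ref{gauss}) gives $\beta=p_{\min}\eps^{\gamma/2}$, and we apply the first part with $\gamma/2$.
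\end{proof}

For Gaussian noise the error is optimal up to the factor $\eps^{-\gamma}$. Indeed, moving a weight of proportion $p_{\min}$ by $c\sigma\eps/p_{\min}$ changes the law of $(x,y)$ by at most $c\eps$ in total variation.

\medskip\noindent\textbf{The optimal fraction of outliers.}
We now assume only that $\kappa=\eps/\beta$ is at most a small absolute constant. In particular $L$ is large. We use the Taylor polynomials
\[
e_{M,\xi}(x)=\sum_{n<M}\frac{(-\ii\ip\xi x)^n}{n!} .
\]
If $M\ge16\max(|\xi|^2,L)$, then $(2M-1)!!\le2^MM!$ gives
\begin{equation}\label{taylor}
\big|e_{M,\xi}-e^{-\ii\ip\xi x}\big|\le\frac{|\ip\xi x|^M}{M!},\qquad\Big\|\frac{\ip\xi x^M}{M!}\Big\|_2\le\Big(\frac{2e|\xi|^2}M\Big)^{M/2}\le\eps^8 .
\end{equation}
Let $H_n(x)$ be the symmetric tensor with $\ip{H_n(x)}{u^{\otimes n}}=\He_n(\ip ux)/\sqrt{n!}$ for unit $u$. The map $B\mapsto\ip B{H_n}$ is an isometry from symmetric tensors into $L^2$.

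Put $c_1=1/100$, $T=576\sqrt L$, $\bar M=16T^2$, $Z=\sqrt{6L}$ and $\tau=C_1\sqrt\kappa\le1$, where the absolute constant $C_1$ is chosen below. Let $m$ be the smallest even integer with $m\ge\max(4,2e\tau Z)$. Thus $m=\mathcal O(1+\sqrt{\kappa L})$ and $m\le2L$. For a subspace $V\subset\R^d$, let $\cP_V$ be spanned by the products of a polynomial of degree at most $\bar M$ in $x_V$ and a polynomial of degree at most $m$ in $x_{V^\perp}$. Below, $\Q$ always solves (\ref{sdp}) for the current $\cP_V$, and $\xi_j=t(w_j-v)$.

The next lemma shows that the small degree $m$ is enough to find the relevant directions.

\begin{lemma}\label{l6}
Given $|v|\le1$ and $0<t\le1/\lambda$, we can compute a subspace $V$ of dimension $\mathcal O(\eps^{-2}\log L)$ such that $\dist(\xi_j,V)\le c_1$ whenever $|\xi_j|\le T$.
\end{lemma}

\begin{proof}
We show how to enlarge any $V$ by at most $4/\eps^2$ dimensions to a space $V'$ such that
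\begin{equation}\label{step}
|\xi_j|\le T,\quad\dist(\xi_j,V)\le1\qquad\Longrightarrow\qquad\dist(\xi_j,V')\le c_1 .
\end{equation}
The lemma follows by starting from $V=\{0\}$ at the frequency $t2^{-\lceil\log_2T\rceil}$, and doubling the frequency after each enlargement until $t$ has been treated.

Consider the tensors $\Q[h\,\psi(x_V)H_n(x_{V^\perp})]$. Here $h\in\{1,f_{t,v}\}$, $1\le n\le m$, and $\psi$ runs over an orthonormal basis of the polynomials of degree at most $\bar M$ on $V$. By (\ref{bessel}), their squared norms add up to at most $4$. For $u\in V^\perp$, contract the first slot of each tensor with $u$ and add the squared norms. This gives a nonnegative quadratic form on $V^\perp$ of trace at most $4$. Add to $V$ its eigenvectors with eigenvalue above $\eps^2$. For unit $u\perp V'$, Cauchy--Schwarz then gives
\begin{equation}\label{flat}
\big|\Q[h\,F(x_V)\,S(\ip ux)]\big|\le\eps\|F\|_2\|S\|_2
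\end{equation}
for all polynomials with $\deg F\le\bar M$, $\deg S\le m$ and $\E S=0$.

We apply this to two polynomials in $z=\ip ux$, namely $g(z)=(z/Z)^m$ and
\[
\Pi(z)=\sum_{1\le n<m/2}\frac{(-1)^n\tau^{2n}}{(2n)!}\He_{2n}(z).
\]
Both have $L^2$ norm at most $1$, and $\E(g-1)_+\le\E(z/Z)^{2L}\le3^{-L}\le\eps$. Recall that $\He_n(z)=\E(z+\ii z')^n$ with $z'\sim\N(0,1)$. So $1+\Pi(z)$ is the mean of the Taylor polynomial of the cosine of degree less than $m$, evaluated at $\tau(z+\ii z')$. Hence
\[
\big|1+\Pi(z)-e^{\tau^2/2}\cos\tau z\big|\le\E\frac{\tau^m|z+\ii z'|^me^{|z'|}}{m!}\le\Big(\frac{2e\tau|z|}m\Big)^m\E e^{|z'|}+\E e^{3|z'|}.
\]
By the choice of $m$, we get $|\Pi|\le C_0\max(1,g)$ with an absolute constant $C_0$ that does not depend on $C_1$.

Let $j$ satisfy the hypothesis of (\ref{step}), with $\xi_j\notin V'$. Let $\xi$ be the projection of $\xi_j$ onto $V$, and let $u\perp V'$ be the unit vector with $\ip{\xi_j}u=\dist(\xi_j,V')$. The center $v'=v+\xi/t$ has $|v'|\le3$, and $f_{t,v'}=f_{t,v}e^{-\ii\ip\xi x}$. Apply (\ref{flat}) with $F=e_{\bar M,\xi}$, and bound the Taylor remainder by (\ref{taylor}) and (\ref{bessel}). This gives $|\Q[f_{t,v'}\Pi]|\le3\eps$. Applying (\ref{flat}) with $h=F=1$ and $S=g-\E g$ gives $\Q g-\E g\le\eps$. Now Lemma \ref{l1}(a), for $\Pi/C_0$, yields $|\E[f_{t,v'}\Pi]|\le C\eps$.

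On the other hand, every component contributes a nonnegative amount. By (\ref{hermite}) and (\ref{basic}),
\[
\re\E[f_{t,v'}\Pi]=\sum_la_l\,e^{-|\xi_l-\xi|^2/2}\sum_{1\le n<m/2}\frac{(\tau\ip{\xi_l}u)^{2n}}{(2n)!}\ \ge\ \frac{\beta\tau^2}{2\sqrt e}\dist(\xi_j,V')^2 .
\]
Thus $\dist(\xi_j,V')^2\le C\kappa/\tau^2=C/C_1^2$, which is at most $c_1^2$ for large $C_1$.
\end{proof}

Inside $V$ we optimize over nearly bounded polynomials. Let $16\max(\rho^2,L)\le M\le\bar M$. Denote by $\mathcal K(M,\rho)$ the convex set of complex polynomials $h$ in $x_V$ of degree less than $M$ with
\[
\|h\|_2\le1+\eps,\qquad\E(|h|^2/4-1)_+\le\eps,\qquad\|\partial_eh\|_2\le2\rho\ \text{ for all unit vectors }e .
\]
By (\ref{taylor}) and $\partial_ee_{M,\xi}=-\ii\ip\xi e\,e_{M-1,\xi}$, it contains the unimodular multiples of $e_{M,\xi}$ for all $\xi\in V$ with $|\xi|\le\rho$. For these, the middle expectation is at most $\eps^{16}$.

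To optimize over this set, we require instead that the average of $(|h|^2/4-1)_+$ over fresh Gaussian points be at most $\eps/2$. This function is a Lipschitz function of a linear form in $\Psi\Psi^*$, where $\Psi$ is an orthonormal basis, and $\E|\Psi|^4\le9^M(\dim\cP_V)^2$. By symmetrization and the contraction inequality, a number of points polynomial in $9^M\dim\cP_V/\eps$ and in the inverse failure probability makes all these averages correct up to $\eps/4$. The resulting convex set lies in $\mathcal K(M,\rho)$ and contains the same multiples of $e_{M,\xi}$. We use nothing else about it, and we keep the same name for it.

Three estimates are needed. First, Lemma \ref{l1}(b) gives
\begin{equation}\label{fit}
|\Q[f_{t,v}h]-\E[f_{t,v}h]|\le52\eps\qquad\text{for }h\in\mathcal K(M,\rho).
\end{equation}
Second, let $V$ come from Lemma \ref{l6}, let $|\xi_j|\le\rho$, and let $\xi$ be the projection of $\xi_j$ onto $V$. Then
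\begin{equation}\label{peak}
\re\Q[f_{t,v}e_{M,\xi}]\ge\sum_la_le^{-|\xi_l-\xi|^2/2}-53\eps\ge3\beta/4 .
\end{equation}
Third, by (\ref{hermite}) the squared norms of the Hermite components of $e^{\ii\ip\xi x}$ are the Poisson probabilities with mean $|\xi|^2$. A Chernoff bound gives, for every $\xi\in\R^d$,
\begin{equation}\label{low}
\text{the part of $e^{\pm\ii\ip\xi x}$ of degree at most $|\xi|^2/4$ has $L^2$ norm at most $e^{-|\xi|^2/6}$.}
\end{equation}

\begin{lemma}\label{l7}
With $K=8$ and $r_*=12\lambda\sqrt L$, the procedures \textsc{Test} and \textsc{Search} can be carried out in time polynomial in $N$, $d^m$ and $e^{L^2}$.
\end{lemma}

\begin{proof}
Both procedures first compute $V$ by Lemma \ref{l6}. Note that $\dim\cP_V\le e^{\mathcal O(L^2)}(d+1)^m$.

For \textsc{Test}, take $t=\sqrt L/r$. Accept if the maximum of $\re\Q[f_{t,v}h]$ over $\mathcal K(16L,\sqrt L)$ is at least $\beta/2$. If some $|\xi_j|\le\sqrt L$, we accept by (\ref{peak}). If all $|\xi_j|>8\sqrt L$, then $|\E[f_{t,v}h]|\le\eps$ by (\ref{basic}) and (\ref{low}). By (\ref{fit}) the maximum is at most $53\eps$, and we reject.

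For \textsc{Search}, take $t=12\sqrt L/r$, so that $|w_j-v|\le6Kr$ means $|\xi_j|\le T$. Form the tensors $A_n=\Q[f_{t,v}H_n(x_V)]$ for $1\le n<\bar M$. They have norm at most $2$. Apply Lemma \ref{l2} to the real and imaginary parts of each $A_n/2$. Output $v$, and for every resulting vector $Y\neq0$ output the points $v+\nu Y/(t|Y|)$ with integers $|\nu|\le T$.

Let $|\xi_j|\le T$, and let $\xi$ be the projection of $\xi_j$ onto $V$. If $|\xi|^2<9L$, then $v$ is within $r$ of $w_j$. Otherwise put $u=\xi/|\xi|$ and expand $e_{\bar M,\xi}$ in the polynomials $\ip{H_n}{u^{\otimes n}}$. By (\ref{taylor}), (\ref{low}) and (\ref{bessel}), the terms with $n\le|\xi|^2/4$ contribute at most $3\eps$ to (\ref{peak}). The absolute values of all coefficients add up to at most $2\bar M^{1/2}$. So for some $n>|\xi|^2/4$,
\[
|\ip{A_n}{u^{\otimes n}}|\ge\frac{\beta}{4\bar M^{1/2}}\ge4e^{-2L}.
\]
Lemma \ref{l2} gives a vector $Y$ with $\sin^2\angle(Y,u)\le30L/n\le120L/|\xi|^2$. The line through $Y$ passes within $11\sqrt L$ of $\xi$. Hence some output is within $(11\sqrt L+1+c_1)/t\le r$ of $w_j$.
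\end{proof}

\begin{theorem}\label{t2}
There are absolute constants $c,C$ with the following property. Assume (A1)--(A3),
\[
\kappa=\eps/\beta\le c\qquad\text{and}\qquad\Delta\ge C\lambda\sqrt{\ln(1/\eps)} .
\]
There is an algorithm with sample size and running time
\[
\Big(d^{\,1+\sqrt{\kappa\ln(1/\eps)}}\;(1/\eps)^{\ln(1/\eps)}\,\ln(e/\lambda)\Big)^C
\]
which, from an $\eps$-corrupted sample, outputs with probability $0.9$ vectors $w_1^*,\dots,w_k^*$ with $|w_j^*-w_j|\le\lambda$.

For Gaussian noise of level $\sigma\le\Delta/C$, it tolerates $\eps=(cp_{\min})^{1+C\sigma^2/\Delta^2}$ with error at most $\Delta/10$.
\end{theorem}

\begin{proof}
Let $t=1/(12\lambda)$. Lemmas \ref{l3} and \ref{l7} give, for each $j$, a center $v$ with $|\xi_j|\le8\sqrt L$. Suppose more generally that $|\xi_j|\le\rho$ with $1\le\rho\le8\sqrt L$. By the separation, $|\xi_l|\ge64\sqrt L$ for $l\ne j$. Compute $V$ by Lemma \ref{l6}, and put $M=1024L$. Let $\psi=e^{-\ii\ip{\xi_j}x}$ and $\alpha=p_j\E e^{\ii t\eta_j}$, so that $|\alpha|\ge\beta$. By (\ref{basic}), (\ref{fit}) and (\ref{low}),
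\[
\big|\Q[f_{t,v}h]-\alpha\,\E[h\bar\psi]\big|\le53\eps\qquad\text{for all }h\in\mathcal K(M,\rho).
\]
Let $h$ maximize $\re\Q[f_{t,v}h]$ over this set. Compare it with the best unimodular multiple of $e_{M,\xi}$, where $\xi$ is the projection of $\xi_j$ onto $V$. We obtain
\[
|\E[h\bar\psi]|\ge e^{-c_1^2/2}-\eps-106\kappa\ge1-c_1^2 .
\]
After multiplying $\psi$ by a unimodular constant, we therefore have $\|h-\psi\|_2\le2c_1$.

Compute $\hat\xi=\re\E[\ii\,\bar h\,\nabla h]$ from the Hermite coefficients of $h$. The same expression for $\psi$ equals $\xi_j$. For unit $e$, the adjoint of $\partial_e$ is $\partial_e^*=\ip ex-\partial_e$, and $\|\partial_e^*\psi\|_2^2=1+\ip{\xi_j}e^2\le4\rho^2$. Hence
\[
|\ip{\hat\xi-\xi_j}e|\le\|h-\psi\|_2\big(\|\partial_eh\|_2+\|\partial_e^*\psi\|_2\big)\le8c_1\rho\le\rho/12 .
\]
Replace $v$ by the projection of $v+\hat\xi/t$ onto the unit ball, and replace $\rho$ by $\max(1,\rho/12)$. After $\mathcal O(\log L)$ steps we have performed a step with $\rho=1$. Then $|v-w_j|\le1/(12t)=\lambda$.

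For each value of $\dim V$, the spaces $\cP_V$ are parametrized polynomially by an orthogonal $d\times d$ matrix. They form a family of complexity $e^{\mathcal O(L^2)}(d+1)^m$. The frequencies again belong to a fixed set of size $\mathcal O(L\ln(e/\lambda))$. So Lemma \ref{l1} applies with the stated sample size.

For Gaussian noise we may assume $\Delta\le2$. Take $\lambda=\Delta/(C'\sqrt{\ln(1/\eps)})$, where $C'\ge10$ is the constant in the separation condition. Then (\ref{gauss}) gives $\beta=p_{\min}\eps^{a}$ with $a=C'^2\sigma^2/(2\Delta^2)\le1/2$. The condition $\eps\le c\beta$ holds whenever $\eps\le(cp_{\min})^{1+2a}$, because $(1+2a)(1-a)\ge1$.
\end{proof}

\noindent\textbf{Lower bounds.}
We first show that the loss $k^{-\Theta(\sigma^2/\Delta^2)}$ in Theorem \ref{t2} is unavoidable, whatever the sample size and running time.

\begin{theorem}\label{t3}
Let $k\ge C$ be odd, $d\ge C\ln k$ and $0<\sigma\le\Delta\le1/14$. There are two mixtures with $k$ components and noise $\N(0,\sigma^2)$ that satisfy (A1) and (A2) with $p_{\min}=1/(2k)$, and that have the following properties. One weight of the first is at distance at least $\Delta$ from all weights of the second, and their total variation distance is at most $Ck^{-1-c\sigma^2/\Delta^2}$. Consequently, if $\eps$ is ten times this bound, no estimator has error less than $\Delta/2$ with probability $0.9$ for both.
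\end{theorem}

\begin{proof}
We use only $n=\lceil C'\ln k\rceil$ coordinates, with $C'$ large. Let $m=\lfloor c'\ln k\rfloor$, with $c'$ so small that $\binom{n+2m}{2m}\le k^{1/8}$. Put $t_0^2=m\sigma^2/(30\Delta^2)$. If $t_0<1$, the claimed bound is at least $1/k$, and two uniform mixtures that differ in one weight will do. So assume $t_0\ge1$. Let $D_w$ be the law of $(x,y)$ for the single weight $w$. We write $\|\cdot\|$ for the total variation norm of a signed measure. We will approximate $D_0$ by a signed combination of separated components.

Let $G\sim\N(0,\mathbf I_n)$ and $w(G)=2\Delta G/\sqrt n$. With $\theta_l=\min(1,2-l/m)_+$ and multi-indices $\alpha$, define
\[
g(G)=\sum_{l<2m}\theta_l\,(-1)^l\sum_{|\alpha|=l}\frac{\He_{2\alpha}(G)}{2^l\alpha!}.
\]
The terms are orthogonal and have norm at most one, so $\E g^2\le k^{1/8}$. By (\ref{hermite}), $\E[ge^{\ii\ip\omega G}]=\chi(|\omega|^2/2)$, where $\chi(a)=\E\theta_{\Poi(a)}$. Since $\chi'(a)=-\Pr(m\le\Poi(a)<2m)/m$, both $1-\chi(a)$ and $a|\chi'(a)|/2$ are at most $\Pr(\Poi(a)\ge m)\le(ea/m)^m$.

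Fix $x$ with $|x|^2\le2n$. The signed density of $y/\sigma$ under $D_0-\E[gD_{w(G)}]$ has Fourier transform
\[
F(t)=e^{-t^2/2}\big(1-\chi(a_t)\big),\qquad a_t=\frac{2\Delta^2|x|^2t^2}{n\sigma^2}\le\frac{m}{e^2}\Big(\frac t{t_0}\Big)^2 .
\]
For $|t|\le t_0$ we have $(ea_t/m)^m\le e^{-m}\min(1,|t|)$. Therefore
\[
|F(t)|+|F'(t)|\le C(1+|t|)e^{-t^2/2}\big(e^{-m}+1_{|t|>t_0}\big).
\]
By Cauchy--Schwarz and Plancherel, the signed density has $L^1(\R)$ norm at most a constant times $\|F\|_{L^2(\R)}+\|F'\|_{L^2(\R)}$. This is at most $C(e^{-m}+e^{-t_0^2/4})$. The event $|x|^2>2n$ has probability at most $1/k$, so it contributes at most $(1+\E|g|)/k$. Replacing $g$ by $\tilde g=g1_{|G|^2\le2n}$ costs at most $k^{1/16-1/2}$. As $\sigma\le\Delta$, we conclude that $\|D_0-\E[\tilde gD_{w(G)}]\|\le Ck^{-c\sigma^2/\Delta^2}$.

Now draw $\ell=(k-1)/2$ independent copies $G_i$, and put $w_i=w(G_i)$ and $g_i=\tilde g(G_i)/\ell$. Let $D_*$ be the law under which $y\sim\N(0,18\Delta^2)$ is independent of $x$. For $|w|^2\le8\Delta^2$,
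\[
\E_{D_*}\Big(\frac{dD_w}{dD_*}\Big)^2\le\frac{\sqrt{18}\,\Delta}\sigma\,\E_{D_w}e^{y^2/(36\Delta^2)}\le\frac{6\Delta}\sigma\le6\sqrt m .
\]
So the expected norm of $\sum_ig_iD_{w_i}-\E[\tilde gD_{w(G)}]$ is at most $(6\sqrt m\,k^{1/8}/\ell)^{1/2}\le k^{-1/3}$. By the Markov, Chebyshev and chi-square tail inequalities, some outcome satisfies
\[
\Big\|D_0-\sum_ig_iD_{w_i}\Big\|\le Ck^{-c\sigma^2/\Delta^2},\quad|g_i|\le\tfrac18,\quad\Delta\le|w_i|\le3\Delta,\quad|w_i-w_{i'}|\ge\Delta\ \ (i\ne i').
\]

Fix $v$ with $|v|=1/2$. Translating all weights by $v$ corresponds to the map $y\mapsto y+\ip vx$, which preserves $\|\cdot\|$. The measures
\[
D_0+\sum_iD_{w_i}+\sum_i(1+g_i)D_{v+w_i}\qquad\text{and}\qquad D_v+\sum_iD_{v+w_i}+\sum_i(1+g_i)D_{w_i}
\]
have the same mass, which lies between $15k/16$ and $17k/16$. After normalization they are the required mixtures, and $0$ is the distinguished weight.

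For the last claim, couple the two samples optimally. By Markov's inequality, they differ in at most $\eps N$ places with probability $0.9$. In that case the adversary can turn one into the other.
\end{proof}

Finally we turn to the exponent of $d$. A statistical query algorithm with tolerance $\tau_0$ sees a distribution only by submitting functions with values in $[-1,1]$. It receives their expectations up to an error of $\tau_0$. Answering such a query by an empirical average takes about $\tau_0^{-2}$ samples.

\begin{theorem}\label{t4}
Let $k\ge C$, $d\ge2k$, $k^{-1/4}\le\sigma\le1/2$ and $\eps=\kappa/k$ with $1/\ln k\le\kappa\le1$. Consider the distributions within total variation distance $\eps$ of a uniform mixture of $k$ regressions with $\Delta=1$ and noise $\N(0,\sigma^2)$. Suppose that a statistical query algorithm recovers the weights of each of them up to error $1/4$, with probability $2/3$. Then it has tolerance at most $d^{-c\sqrt{\kappa\ln k}}$ or makes at least $e^{c\sqrt d}$ queries.
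\end{theorem}

\begin{proof}
Put $\rho=\sqrt{1-\sigma^2}$, $n=d-k+2$, $Z=\frac12\sqrt{\ln k}$, $m=\lfloor\sqrt\kappa Z/12\rfloor$ and $\theta=em/Z<1$. Write $x=(x',x'')\in\R^{k-2}\times\R^n$. The weights are $\rho$ times the coordinate vectors of $\R^{k-2}$, together with $\pm\rho u$ for a hidden unit vector $u\in\R^n$. In every component $y\sim\N(0,1)$.

Let $\varphi_a$ be the density of $\N(a,\sigma^2)$ with respect to $\N=\N(0,1)$. For $|a|\le Z$ we have
\begin{equation}\label{ratio}
\varphi_a\le\sigma^{-1}e^{a^2/(2\rho^2)}\le\sqrt k .
\end{equation}
The law of $b=(x',y)$ does not depend on $u$. Its density with respect to the standard Gaussian measure is
\[
\frac2k+\Big(1-\frac2k\Big)\Lambda(b),\qquad\Lambda(b)=\frac1{k-2}\sum_l\varphi_{\rho y}(x'_l).
\]
Let $\pi(b)$ be $2/k$ divided by this density. It is the conditional probability of the hidden pair. Given $b$, the variable $z=\ip u{x''}$ has law $\N+\pi(b)(A_y-\N)$, where $A_y=\frac12\N(\rho y,\sigma^2)+\frac12\N(-\rho y,\sigma^2)$. The rest of $x''$ is standard Gaussian.

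Call $b$ good if $|y|\le Z$ and $\Lambda(b)\ge1/2$. Then $\pi(b)\le4/k$. For standard Gaussian $b$ and given $y$, $\Lambda$ is an average of independent variables of mean one. By (\ref{ratio}) and Chebyshev's inequality, such a $b$ is bad with probability at most $2k^{-1/8}+4\sqrt k/(k-2)\le3k^{-1/8}$.

Next we cancel the low moments of $A_y-\N$ at a small cost. Let $P$ have degree at most $m$, with $|P|\le1$ on $[-Z,Z]$. Bernstein's growth inequality gives, for complex $\zeta$,
\[
|P(\zeta)|\le\big(|\zeta|/Z+\sqrt{1+|\zeta|^2/Z^2}\big)^m\le e^{m|\zeta|/Z}.
\]
By Cauchy's estimate on the circle of radius $lZ/m$, the $l$-th coefficient of $P$ is at most $\theta^l/l!$ in absolute value. By the Hahn--Banach theorem, this coefficient equals $\int P\,d\mu_l$ for a signed measure $\mu_l$ on $[-Z,Z]$ of norm at most $\theta^l/l!$. Put
\[
S_y=\Big(\sum_{2\le l\le m,\ l\text{ even}}\rho^l\big(y^l-(l-1)!!\big)\mu_l\Big)*\N(0,\sigma^2).
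\]
The measure in parentheses has the same moments of orders $0,\dots,m$ as $\frac12(\delta_{\rho y}+\delta_{-\rho y})-\N(0,\rho^2)$. So $S_y$ and $A_y-\N$ share these moments. Also $\|S_y\|\le\theta^2(e^{|y|}+4)$.

Define $D'_u$ by changing the conditional law of $z$ to $\N+\pi(b)(A_y-\N-S_y)$ for good $b$, and to $\N$ for bad $b$. Write its density with respect to $\N$ as $1+r_b$. By (\ref{ratio}), $|r_b|\le(4/k)\sqrt k\,(e^Z+6)\le1$, so $D'_u$ is a probability distribution. The law of $b$ weighted by $\pi(b)$ is $2/k$ times the standard Gaussian measure. Hence the total variation distance between $D'_u$ and the mixture is at most
\[
\frac2k\Big(\frac{\theta^2}2\,\E\big(e^{|y|}+4\big)+3k^{-1/8}\Big)\le\frac{8\theta^2+6k^{-1/8}}k\le\frac\kappa k .
\]

Let $D'_0$ be the law under which $x''$ is standard Gaussian and independent of $b$. The Hermite coefficients of $r_b$ vanish up to degree $m$, and $\|r_b\|_2\le1$. Therefore
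\[
\big|\E_{D'_0}[r_b(\ip u{x''})\,r_b(\ip{u'}{x''})]\big|\le|\ip u{u'}|^{m+1}.
\]
A random choice gives a set $\mathcal U$ of $e^{\Omega(\sqrt n)}$ unit vectors with pairwise $|\ip u{u'}|\le n^{-1/4}$. Put $\mu=n^{-(m+1)/4}$. Suppose that the expectations of a query under $D'_u$ and $D'_0$ differ by more than $\sqrt{2\mu}$ for $J$ vectors $u\in\mathcal U$. Adding these differences with suitable signs and applying Cauchy--Schwarz gives $2\mu J^2\le J+\mu J^2$, so $J\le1/\mu$.

If the tolerance is at least $\sqrt{2\mu}$, answer every query by its expectation under $D'_0$. After $q$ queries, these answers are valid for all but $q/\mu$ vectors of $\mathcal U$. An output of $k$ vectors is correct for at most $k$ of them. So the success probability for a uniform $u\in\mathcal U$ is at most $(q/\mu+k)/|\mathcal U|$. Since $1/\mu=e^{\mathcal O(\ln^{3/2}d)}$, this forces $q\ge e^{c\sqrt d}$. Finally, $m+1\ge\sqrt{\kappa\ln k}/24$ gives $\sqrt{2\mu}\le d^{-c\sqrt{\kappa\ln k}}$.
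\end{proof}

For $\sigma=c/\sqrt{\ln k}$ and $\kappa\le c$, these instances satisfy the hypotheses of Theorem \ref{t2}. Its exponent of $d$ is then $\mathcal O(\sqrt{\kappa\ln k})$, so the two exponents agree up to a constant factor.

\section{Conclusion}
Weighting the samples by a character of the residual gives a link between MLR and Gaussian mixtures that survives adversarial corruption. For balanced mixtures with Gaussian noise it yields polynomial time at $\eps=k^{-1-\gamma}$, the breakdown point $k^{-1-\Theta(\sigma^2/\Delta^2)}$, and the exponent $\sqrt{\log k}$ of the dimension at $\eps\asymp1/k$. That exponent is optimal for statistical query algorithms. Two gaps remain. We do not know whether polynomial time is possible for $\eps$ between $k^{-1-\gamma}$ and $1/(k\log k)$. We also do not know whether the factor $k^{\mathcal O(\log k)}$ in Theorem \ref{t2} can be reduced to $k^{\mathcal O(\sqrt{\log k})}$.

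\end{document}
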